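# On the optimal deterministic step of the Robbins–Monro procedure for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robbins–Monro procedure for a linear equation in a Hilbert space, with i.i.d. noise of finite variance and arbitrary deterministic positive steps satisfying $a_k\to0$ and $\sum a_k=\infty$. To each such sequence we attach a number $a$ that depends on the steps alone. The upper limit of the risk of $\sqrt k(X_k-x)$ is then at least a Gaussian risk associated with the harmonic step $a/k$. This holds for all bounded operators, all continuous even convex losses and all closed symmetric convex confidence regions, and it extends to consistent smooth nonlinear procedures. For regular problems whose slowest mode is excited by the noise, it follows that a harmonic step minimizes the asymptotic mean square error, and that every minimizer is harmonic in logarithmic mean. For a class of self-adjoint ill-posed problems with power-law decay, a step $a/k^\theta$ with explicit $\theta<1$ is optimal, including the constant.

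## Introduction

Recursive procedures driven by noisy measurements are used in estimation, control, learning and inverse problems. Their accuracy depends on a whole sequence of parameters, the steps, which the user has to choose.

Let $\mathbb H$ be a real separable Hilbert space and $A$ a bounded operator on $\mathbb H$, with spectrum $\Lambda(A)$. Let $x$ solve $Ax=u$. The problem is *regular* if
$$\mu=\inf\{\operatorname{Re}\lambda:\lambda\in\Lambda(A)\}>0 .$$
Given measurements $u+\xi_k$, the Robbins–Monro procedure [16] is
$$X_{k+1}=X_k-a_k\,[AX_k-u-\xi_k].\tag{1}$$

Maouche [13] describes the choice of $(a_k)$ as an open question and notes that experience favours $a_k=a/k$. He seeks an explanation in almost complete convergence, within the family $a/k^\theta$, $\frac12<\theta\le1$. That criterion does not single out $\theta=1$: the series $\sum\exp(-ck^\theta)$, treated as divergent in [13, Corollary 2.4], converges for every $\theta>0$. The underlying question remains. *Is the harmonic step the best of all step sequences?*

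In dimension one the answer is classical [2, 4, 8], because a harmonic step reproduces the sample mean. In higher dimension the limit law for $a/k$ is known [5, 17, 18]. Its covariance generally exceeds the covariance $A^{-1}QA^{-*}$ reached by averaging [15], where $Q$ is the noise covariance. Information bounds therefore cannot decide whether an oscillating or restarted sequence does better.

The closest result we know is that of Ge, Kakade, Kidambi and Netrapalli [6]. They exhibit a least squares problem with condition number $\kappa$ on which every step sequence in the stable range loses a factor of order at least $\kappa/\log\kappa$ infinitely often. Lower bounds on rates for nonsmooth convex problems appear in [9, 10]. For a power-law model, Li et al. [12] bound the exponent attainable by nonincreasing horizon-independent profiles. Schedules designed for a known final time pose a different problem, with different answers [6, 7, 12, 14].

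The purpose of this paper is to answer the question for deterministic positive sequences, fixed once and for all and judged by the upper limit of the risk.

* Theorem 2.2 compares every sequence with a harmonic step, simultaneously for all operators and a wide class of losses. It also gives an explicit penalty for departing from the harmonic shape. No monotonicity or regularity of the steps is assumed.
* Corollaries 2.3–2.5 give the optimal step and its asymptotic uniqueness (when the slowest mode is excited), a limit on exponential inequalities (sharp for Gaussian noise), and the exact worst-case loss against averaging (for self-adjoint $A$). Section 3 removes the logarithm from the bound of [6].
* Theorem 2.6 shows that steps $a/k^\theta$ with $\theta<1$ are exactly optimal for a class of self-adjoint ill-posed problems with power-law decay.

We use the clock $\sum_{i<k}a_i$ of the differential equation method [11]. In this clock, the limiting Gaussian risk is a convex function of the *logarithm* of the step, up to an increasing transformation. For confidence regions this follows from the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey [3]. Averaging over translations of the clock, in the spirit of the Hunt–Stein argument in statistics, then produces a harmonic step.

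## 1. Preliminary results

Consider the procedure
$$X_{k+1}=X_k-a_kY(X_k,\omega_k),\tag{2}$$
where $X_1$ is deterministic, the $\omega_k$ are i.i.d. and $Y$ is measurable. Put $e_k=X_k-x$ and $\xi_k=-Y(x,\omega_k)$. We assume the following.

**(H1)** The steps are deterministic, $a_k>0$, $a_k\to0$ and $\sum a_k=\infty$.

**(H2)** $\mathbb E\xi_1=0$ and $0<\mathbb E\|\xi_1\|^2<\infty$. The covariance operator of $\xi_1$ is $Q$.

**(H3)** One of two cases holds.

* *Linear case:* (2) is the procedure (1).
* *Nonlinear case:* $X_k\to x$ in probability. On a ball $B(x,r_0)$ one has $\mathbb E\|Y(y,\omega_1)-Y(z,\omega_1)\|^2\le C\|y-z\|^2$, and $F(y)=\mathbb EY(y,\omega_1)$ is $C^1$ with $F'(x)=A$.

In the linear case, put $\Phi_{k,n}=\prod_{k<i<n}(I-a_iA)$. Then
$$e_n=\Phi_{0,n}e_1+\sum_{k<n}a_k\Phi_{k,n}\xi_k .\tag{3}$$
In this case every positive sequence with $\mathbb E\|e_n\|^2\to0$ satisfies (H1). Indeed, $\mathbb E\|e_{k+1}\|^2\ge a_k^2\operatorname{tr}Q$. Also, if $\sum a_i<\infty$, then for a large fixed $k$ and all $n>k$ we have $\|\Phi_{k,n}-I\|\le\frac12$, so $\mathbb E\|e_n\|^2\ge\frac14a_k^2\operatorname{tr}Q$.

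Write $\mathcal N(C)$ for a centred Gaussian vector with covariance $C$, and set
$$Q_s=e^{-sA}Qe^{-sA^*},\qquad \Sigma_{a,S}=a\int_0^Se^{s/a}Q_s\,ds,\qquad \Sigma_a=\Sigma_{a,\infty},$$
$$t_n=\sum_{k<n}a_k,\qquad h_n=\sum_{k<n}\frac1k,\qquad \Delta_n=\sum_{k<n}\Big|\frac{a_k}{t_n}-\frac1{kh_n}\Big|\in[0,2].$$
For $a_k=a/k$ one has $t_n/h_n=a$ and $\Delta_n=0$. Let $N(t)=k$ for $t_k\le t<t_{k+1}$, and put
$$W(t,S)=\{k:\ t-S\le t_k,\ t_{k+1}\le t\},\qquad \sigma(J)^2=\sum_{k\in J}a_k^2 .$$

We use three known inequalities. Here $K\subset\mathbb R^d$ is closed, convex and symmetric.

* *Anderson* [1]: $\mathbb P(\mathcal N(C)+v\in K)\le\mathbb P(\mathcal N(C)\in K)$ for every $v$.
* *The (B) theorem* [3]: the function $z\mapsto\mathbb P\big(\mathcal N(I)\in\operatorname{diag}(e^{z_1},\dots,e^{z_d})K\big)$ is log-concave on $\mathbb R^d$.
* *Pinsker:* $\sum p_k\ln(p_k/q_k)\ge\frac12\big(\sum|p_k-q_k|\big)^2$ for probability vectors $p,q$.

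Call an index $k$ *small* if $a_k\le k^{-4/5}$, and *large* otherwise. For $t\in[t_k,t_{k+1})$, put $b(t)=ka_k$ if $k$ is small and $b(t)=1$ if $k$ is large.

**Lemma 1.1.** *Under (H1), at least one of the following holds.*

**(U)** *There are $\tau_j\to\infty$ and nonempty sets $J_j\subset W(\tau_j,1)$ such that $\max_{k\in J_j}a_k=o(\sigma(J_j))$ and $N(\tau_j)\sigma(J_j)^2\to\infty$.*

**(V)** *For large $t$, the difference $\ln N(t)-\ln N(t-1)$ lies between two positive constants, so that $t_n\asymp h_n$. For every $S>0$, as $t\to\infty$,*
$$N(t)\sum_{k\in W(t,S),\ k\text{ small}}a_k^2=O(1),\qquad \sum_{k\in W(t,S),\ k\text{ large}}a_k\to0 .\tag{4}$$
*Moreover,*
$$\frac1{t_n}\int_0^{t_n}\ln b(t)\,dt\ \ge\ \ln\frac{t_n}{h_n}+\frac{\Delta_n^2}2-o(1).\tag{5}$$

*Proof.* Suppose that (U) fails, and write $N=N(t)$. Split $W(t,1)$ into $W'=\{k:a_k\le N^{-3/4}\}$ and its complement $W''$. For some $M$ and all large $t$,
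$$N\sigma(W')^2\le M,\tag{6}$$
since otherwise the sets $W'$ would give (U).

We claim that $\sum_{W''}a_k\to0$. Suppose the sum stays above some $\eta>0$ along a sequence $t\to\infty$. The sets $J^l=\{k\in W'':2^{-l-1}<a_k\le2^{-l}\}$ are empty for $l<l_0(t)$, where $l_0(t)\to\infty$. Since $\sum_{l\ge l_0}2^{-l/4}\to0$, some $l\ge l_0$ satisfies $\sum_{J^l}a_k\ge2^{-l/4}$. Then $|J^l|\ge2^{3l/4}\to\infty$, and $2^{-l}>N^{-3/4}$ gives
$$\sigma(J^l)^2\ge\tfrac12\,2^{-5l/4}\ge\tfrac12N^{-15/16}.$$
These sets give (U), a contradiction.

Thus the steps indexed by $W'$ have total $1-o(1)$, and there are at most $N(t)-N(t-1)$ of them. Those with $t_{k+1}\le t-\frac12$ have total $\frac12-o(1)$, and there are at most $N(t-\frac12)$ of them. The Cauchy–Schwarz inequality and (6) give, for large $t$,
$$N(t)-N(t-1)\ge\frac{N(t)}{2M},\qquad N(t-\tfrac12)\ge\frac{N(t)}{5M}.$$
This proves the first assertion of (V).

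In particular $k\asymp N$ on $W(t,1)$, so the small indices of this window eventually belong to $W'$. The large indices of $W'$ satisfy $\sum a_k\le N^{4/5}\sigma(W')^2\to0$. This proves (4) for $S=1$. Covering $W(t,S)$ by finitely many windows $W(t-i/2,1)$ gives the general case.

Finally, put $c_k=1/k$ for small $k$, $c_k=a_k$ for large $k$, and $C_n=\sum_{k<n}c_k$. By (4),
$$\sum_{k<n}|c_k-1/k|\le\sum_{k<n,\ k\text{ large}}a_k=o(h_n).\tag{7}$$
The left side of (5) equals
$$\sum_{k<n}\frac{a_k}{t_n}\ln\frac{a_k}{c_k}=\ln\frac{t_n}{C_n}+\sum_{k<n}\frac{a_k}{t_n}\ln\frac{a_k/t_n}{c_k/C_n}.$$
Pinsker's inequality and (7) give (5). ∎

**Lemma 1.2.** *Let $V$ be a continuous function from $[0,S]$ to the positive semidefinite $d\times d$ matrices. Let $\tilde w\ge0$ be either an even convex Lipschitz function on $\mathbb R^d$ or the indicator of the complement of $[-1,1]^d$. For bounded Borel $y:[0,S]\to\mathbb R$, put*
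$$\mathcal G(y)=\mathbb E\,\tilde w\Big(\mathcal N\Big(\int_0^Se^{y(s)}V(s)\,ds\Big)\Big).$$
*Then $\mathcal G$ is nondecreasing in $y$. If $(t,s)\mapsto y_t(s)$ is bounded and Borel on $[T_0,T]\times[0,S]$, then*
$$\mathcal G\Big(\frac1{T-T_0}\int_{T_0}^Ty_t\,dt\Big)\le\sup_{T_0\le t\le T}\mathcal G(y_t).\tag{8}$$

*Proof.* The map $C\mapsto\mathbb E\tilde w(\mathcal N(C))$ is continuous. For the cube, this is because its boundary is null for every centred Gaussian law. The map is nondecreasing, by Anderson's inequality applied to the sublevel sets of $\tilde w$. This gives the first assertion.

Divide $[0,S]$ into $m=2^i$ equal intervals $I_l$, and put $V_l=\int_{I_l}V$. With independent standard Gaussian vectors $Z_l$, define
$$\mathcal G_m(z)=\mathbb E\,\tilde w\Big(\sum_{l=1}^m e^{z_l/2}V_l^{1/2}Z_l\Big),\qquad z\in\mathbb R^m .$$

If $\tilde w$ is convex, the function $c\mapsto\mathbb E\tilde w(\sum c_lV_l^{1/2}Z_l)$ is convex and even in each coordinate. It is therefore nondecreasing in each $c_l\ge0$, and so $\mathcal G_m$ is convex. In this case put $\psi(v)=v$.

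If $\tilde w$ is the indicator, apply the (B) theorem in $\mathbb R^{md}$ to the set $\{(v_l):\sum V_l^{1/2}v_l\in[-1,1]^d\}$. It shows that the positive function $1-\mathcal G_m$ is log-concave. In this case put $\psi(v)=-\ln(1-v)$.

In both cases $\psi\circ\mathcal G_m$ is convex. Let $y^{(m)}$ be the vector of the means of $y$ over the $I_l$, and let $\bar y$ be the average in (8). Jensen's inequality gives
$$\psi\big(\mathcal G_m(\bar y^{(m)})\big)\le\frac1{T-T_0}\int_{T_0}^T\psi\big(\mathcal G_m(y_t^{(m)})\big)\,dt .$$
For bounded $y$, Lebesgue's differentiation theorem gives $\sum_le^{y^{(m)}_l}V_l\to\int e^yV$. All covariances involved lie in a bounded set, so dominated convergence applies as $m\to\infty$. Since $\psi$ is increasing, (8) follows. ∎

**Lemma 1.3.** *Assume (H1)–(H3). Fix $S$, let $\tau_j\to\infty$, and let $J_j\subset W(\tau_j,S)$ be nonempty. Then*
$$e_{N(\tau_j)}=U_j+\sum_{k\in J_j}a_ke^{-(\tau_j-t_k)A}\xi_k+o_{\mathbb P}(\sigma(J_j)),\tag{9}$$
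*where $U_j$ is independent of $(\omega_k)_{k\in J_j}$.*

*Proof.* Write $J=J_j$, $\sigma=\sigma(J)$ and $W(\tau_j,S)=\{m,\dots,n-1\}$, where $n=N(\tau_j)$. On this window $\sum a_k\le S$ and $\max a_k\to0$. Hence $\sum a_k^2\to0$, and $\|\Phi_{k,n}-e^{-(\tau_j-t_k)A}\|\to0$ uniformly in $k$. It therefore suffices to prove (9) with $\Phi_{k,n}$ in place of the exponential. In the linear case this is immediate from (3).

In the nonlinear case, extend $F$ by zero outside $B(x,r_0)$. Define $\tilde X_m=X_m$ and
$$\tilde X_{k+1}=\tilde X_k-a_kF(\tilde X_k)\quad(k\in J),\qquad \tilde X_{k+1}=\tilde X_k-a_kY(\tilde X_k,\omega_k)\quad(k\notin J).$$
Then $U_j=\tilde X_n-x$ has the required independence. On the ball, write $Y(y,\omega_k)=F(y)-\xi_k-\zeta_k(y)$. The variable $\zeta_k(y)$ is centred, $\zeta_k(x)=0$, and $\mathbb E\|\zeta_k(y)-\zeta_k(z)\|^2\le C\|y-z\|^2$.

Until one of the two paths leaves the ball, each has a Lipschitz drift vanishing at $x$ and a martingale part of total variance $o(1)$. Also $X_m\to x$ in probability. By the inequalities of Doob and Gronwall, there are numbers $r_j\to0$ such that, with probability tending to one, both paths stay in $B(x,r_j)$ for $m\le k\le n$.

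Let $\nu$ be the first index $k\ge m$ at which one of the paths is outside $B(x,r_j)$, with $\nu=n$ if there is none. Put $d_k=X_k-\tilde X_k$. For $k<\nu$,
$$d_{k+1}=d_k-a_k\big(F(X_k)-F(\tilde X_k)\big)+a_k\xi_k1_{\{k\in J\}}+a_k\chi_k,$$
where $\chi_k=\zeta_k(X_k)$ for $k\in J$ and $\chi_k=\zeta_k(X_k)-\zeta_k(\tilde X_k)$ otherwise.

Let $d^*=\max_{k\le\nu}\|d_k\|$, which is square integrable. Let $M^*$ be the maximal norm of the martingale $\sum a_k\chi_k$ stopped at $\nu$. The same two inequalities give
$$\mathbb E(M^*)^2\le4C\Big(r_j^2\sigma^2+\mathbb E(d^*)^2\sum_{m\le k<n} a_k^2\Big),\qquad \mathbb E(d^*)^2\le C'\big(\sigma^2+\mathbb E(M^*)^2\big).$$
Hence $\mathbb E(d^*)^2=O(\sigma^2)$ and $\mathbb E(M^*)^2=o(\sigma^2)$.

Define $d'_m=0$ and $d'_{k+1}=(I-a_kA)d'_k+a_k\xi_k1_{\{k\in J\}}$. On $\{\nu=n\}$, Gronwall's inequality gives
$$\|d_n-d_n'\|\le e^{S\|A\|}\Big(S\,d^*\sup_{B(x,r_j)}\|F'-A\|+M^*\Big)=o_{\mathbb P}(\sigma).$$
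Since $d'_n=\sum_{k\in J}a_k\Phi_{k,n}\xi_k$, the lemma follows. ∎

The last lemma is classical [5, 17, 18]. We include its short proof.

**Lemma 1.4.** *In the linear case with $a_k=a/k$ and $2a\mu>1$, the vector $\sqrt n\,e_n$ converges in law to $\mathcal N(\Sigma_a)$. Its mean tends to $0$, and its covariance tends to $\Sigma_a$ in trace norm.*

*Proof.* Choose $\mu'$ with $1/(2a)<\mu'<\mu$. The spectral radius formula gives $\|e^{-sA}\|\le Ce^{-\mu's}$. Since $(I-aA/i)\,e^{a\ln(i/(i-1))A}=I+O(i^{-2})$, we have $\Phi_{k,n}=e^{-a\ln(n/k)A}(I+O(1/k))$. By (3), $\sqrt n\,e_n$ differs by $o(1)$ in $L^2$ from
$$\sum_{k<n}\frac{a\sqrt n}k\,e^{-a\ln(n/k)A}\xi_k .$$
The covariance of this sum is a Riemann sum, which converges in trace norm to $a^2\int_0^1v^{-2}Q_{-a\ln v}\,dv=\Sigma_a$. This gives tightness. The largest coefficient has norm $O(n^{1/2-\min(1,a\mu')})=o(1)$, so Lindeberg's theorem identifies the limit. ∎

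## 2. Optimality results and exponential inequalities

**Definition 2.1.** A *loss* is a function $w:\mathbb H\to[0,\infty)$ that is either continuous, even and convex, or the indicator of the complement of a nonempty closed symmetric convex set.

**Theorem 2.2.** *Assume (H1)–(H3). Let $(a,\Delta)\in[0,\infty]\times[0,2]$ be any limit point of $(t_n/h_n,\Delta_n)$, and let $w$ be a loss.*

*1) If $0<a<\infty$, then*
$$\limsup_{k\to\infty}\ \mathbb E\,w\big(\sqrt k\,(X_k-x)\big)\ \ge\ \mathbb E\,w\big(\mathcal N(e^{\Delta^2/2}\,\Sigma_{a,S})\big)\tag{10}$$
*for every finite $S$, and also for $S=\infty$ when $\operatorname{tr}\Sigma_a<\infty$.*

*2) If $a=0$ or $a=\infty$, the left side of (10) is at least $\mathbb Ew(\mathcal N(c\,\Sigma_{a',S}))$ for all $c,a',S\in(0,\infty)$.*

The pair $(a,\Delta)$ does not depend on the operator, the noise or the loss. No spectral condition is imposed on $A$.

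*Proof.* **Reduction.** The case $S=\infty$ follows from finite $S$, by weak convergence and lower semicontinuity of $w$. So fix $S<\infty$.

By separability and the Hahn–Banach theorem, a convex loss has the form $\sup_{i\ge1}(|\langle f_i,z\rangle|-c_i)_+$. Likewise, a nonempty closed symmetric convex set has the form $\bigcap_{i\ge1}\{|\langle f_i,z\rangle|\le1\}$. By monotone convergence on the right side of (10), we may keep only $f_1,\dots,f_d$. Then $w=\tilde w\circ P$, where $Pz=(\langle f_i,z\rangle)_{i\le d}$ and $\tilde w$ is as in Lemma 1.2.

Put $V(s)=PQ_sP^*$, and let $R$ be the left side of (10). If $V$ vanishes identically, both assertions say that $R\ge w(0)$, which is clear. Otherwise, apply Lemma 1.1.

**Case (U).** Choose $i$ such that $q(s)=\langle Q_sf_i,f_i\rangle$ is not identically zero. This function is nonnegative and analytic, so
$$c_0=\min_{0\le v\le1}\int_v^{v+1}q(s)\,ds>0 .$$
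Averaging over $[\tau_j,\tau_j+1]$, we find a point $\tau_j'$ of this interval with
$$s_j^2:=\sum_{k\in J_j}a_k^2\,q(\tau_j'-t_k)\ge c_0\,\sigma(J_j)^2 .$$
Put $n_j=N(\tau'_j)$. Since $J_j\subset W(\tau_j',2)$, Lemma 1.3 and Lindeberg's theorem give
$$\langle f_i,e_{n_j}\rangle/s_j=U_j'+G_j+o_{\mathbb P}(1),$$
where $G_j$ is independent of $U_j'$ and converges in law to $\mathcal N(1)$. The distribution functions of $G_j$ converge uniformly, and $n_js_j^2\to\infty$. Hence $|\langle f_i,\sqrt{n_j}\,e_{n_j}\rangle|\to\infty$ in probability. Thus $R=\sup w$, and both assertions hold.

**Case (V).** Here $0<a<\infty$, and we may assume $R<\infty$. For $t\ge S$ put
$$y_t(s)=\ln b(t-s)+\ln N(t)-\ln N(t-s),\qquad0\le s\le S .$$
We first show that
$$\limsup_{t\to\infty}\mathcal G(y_t)\le R.\tag{11}$$

Take $\tau_j\to\infty$ realizing this upper limit. Let $n_j=N(\tau_j)$, and let $J_j$ be the set of small indices in $W(\tau_j,S)$. When $\tau_j-s\in[t_k,t_{k+1})$, the number $e^{y_{\tau_j}(s)}$ equals $n_ja_k$ if $k$ is small, and $n_j/k=O(1)$ if $k$ is large. By (4) and the uniform continuity of $V$,
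$$C_j:=\int_0^Se^{y_{\tau_j}(s)}V(s)\,ds=n_j\sum_{k\in J_j}a_k^2\,V(\tau_j-t_k)+o(1).$$
The two incomplete end intervals are negligible, since $n_ja_k^2=O(k^{-3/5})$ for small $k$. By (4) the $C_j$ are bounded, so we may assume $C_j\to C$.

Since $\sqrt{n_j}\max_{J_j}a_k\to0$, Lemma 1.3 and Lindeberg's theorem give
$$\sqrt{n_j}\,Pe_{n_j}=U'_j+G_j+o_{\mathbb P}(1),$$
where $G_j$ is independent of $U_j'$ and converges in law to $\mathcal N(C)$.

Let $K\subset\mathbb R^d$ be closed, convex and symmetric, and let $K^\varepsilon$ be its closed $\varepsilon$-neighbourhood. By convergence in the Prokhorov metric and Anderson's inequality, for large $j$ and all $v$,
$$\mathbb P(G_j+v\in K^\varepsilon)\le\mathbb P(\mathcal N(C)+v\in K^{2\varepsilon})+\varepsilon\le\mathbb P(\mathcal N(C)\in K^{2\varepsilon})+\varepsilon .$$
Conditioning on $U_j'$ and letting $\varepsilon\to0$, we obtain
$$\limsup_j\mathbb P(\sqrt{n_j}\,Pe_{n_j}\in K)\le\mathbb P(\mathcal N(C)\in K).$$
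Apply this to the sublevel sets of $\tilde w$ and use Fatou's lemma. This gives $R\ge\mathbb E\tilde w(\mathcal N(C))=\lim_j\mathcal G(y_{\tau_j})$, which is (11).

Now fix $\varepsilon>0$, and choose $T_0\ge S$ such that $\mathcal G(y_t)\le R+\varepsilon$ for $t\ge T_0$. Let $T=t_n$, where $n$ runs through the subsequence defining $(a,\Delta)$. Let $\bar y$ be the mean of $y_t$ over $[T_0,T]$. Lemma 1.2 gives $\mathcal G(\bar y)\le R+\varepsilon$.

It remains to bound $\bar y$ from below. By (V), uniformly in $s\in[0,S]$,
$$\int_{T_0}^T\big(\ln N(t)-\ln N(t-s)\big)\,dt=\int_{T-s}^T\ln N(t)\,dt+O(1)=s\ln n+O(1).$$
By (4), $\int_{T-s}^T\ln b\le\int_{T-S}^Tb=O(1)$. Hence
$$\int_{T_0}^T\ln b(t-s)\,dt\ge\int_0^T\ln b(t)\,dt-O(1).$$
Together with (5), these estimates give, uniformly in $s$,
$$\bar y(s)\ge\frac sa+\ln a+\frac{\Delta^2}2-o(1).$$
The Gaussian risk is nondecreasing and continuous in the covariance. Therefore
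$$R+\varepsilon\ge\mathbb E\,\tilde w\Big(\mathcal N\Big(e^{\Delta^2/2}\,a\int_0^Se^{s/a}V(s)\,ds\Big)\Big),$$
and (10) follows on letting $\varepsilon\to0$. ∎

For a regular problem, we say that *the slowest mode is excited* if

**(E)** $A^*$ has an eigenvector $f$, in the complexification of $\mathbb H$, whose eigenvalue has real part $\mu$ and for which $Qf\ne0$.

For injective $Q$, this holds whenever $\dim\mathbb H<\infty$. It also holds whenever $I-A$ is compact and $\mu<1$.

**Corollary 2.3.** *Consider the linear regular case under (H2) and (E). Denote by $e_k^{(a)}$ the error obtained with the step $a/k$.*

*1) Suppose that (H1) holds and that $\sqrt k\,\|e_k\|$ is bounded in probability. Then every limit point $a$ of $t_n/\ln n$ satisfies $1/(2\mu)<a<\infty$, and*
$$\limsup_k\mathbb Ew(\sqrt k\,e_k)\ge\lim_k\mathbb Ew(\sqrt k\,e^{(a)}_k).$$
*This holds for every convex loss of at most quadratic growth, and for every indicator loss whose set has a boundary that is null for $\mathcal N(\Sigma_a)$.*

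*2) The function $a\mapsto\operatorname{tr}\Sigma_a$ has a unique minimizer $a^*>1/(2\mu)$. Every deterministic positive sequence satisfies*
$$\limsup_k\,k\,\mathbb E\|X_k-x\|^2\ge\operatorname{tr}\Sigma_{a^*},$$
*with equality for $a_k=a^*/k$. Every sequence giving equality satisfies*
$$\sum_{k\le n}\Big|a_k-\frac{a^*}k\Big|=o(\ln n).\tag{12}$$

*Proof.* 1) By (E),
$$\langle\Sigma_{a,S}f,f\rangle=a\langle Qf,f\rangle\int_0^Se^{(1/a-2\mu)s}\,ds .\tag{13}$$
If $0<a\le1/(2\mu)$, this tends to infinity with $S$. Theorem 2.2 then gives $\limsup\mathbb P(\sqrt k\|e_k\|>v)=1$ for every $v$. Part 2 of the theorem gives the same conclusion if $a\in\{0,\infty\}$. Hence $1/(2\mu)<a<\infty$, and the inequality follows from (10) and Lemma 1.4.

2) With $r=1/a$,
$$\operatorname{tr}\Sigma_a=\int_0^\infty r^{-1}e^{rs}\operatorname{tr}Q_s\,ds .$$
This function of $r$ is finite and strictly convex on $(0,2\mu)$. It tends to infinity at both ends and is infinite for $r\ge2\mu$, by (13). So $a^*$ exists and is unique.

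A sequence with finite upper limit satisfies (H1). By Theorem 2.2, each limit point $(a,\Delta)$ then has $0<a<\infty$, and the upper limit is at least $e^{\Delta^2/2}\operatorname{tr}\Sigma_a$. This proves the inequality, and Lemma 1.4 gives equality for $a^*/k$. Equality for any sequence forces $t_n/h_n\to a^*$ and $\Delta_n\to0$. Finally,
$$\sum_{k<n}|a_k-a^*/k|\le t_n\Delta_n+|t_n-a^*h_n|,$$
which gives (12). ∎

The next corollary limits the exponential inequalities that any choice of step can produce.

**Corollary 2.4.** *Assume (H1)–(H3). Suppose that, for some constants $C,v>0$, all large $k$ and all $\varepsilon>0$,*
$$\mathbb P(\|X_k-x\|>\varepsilon)\le C\exp\Big(-\frac{k\varepsilon^2}{2v}\Big).\tag{14}$$
*Then every limit point $(a,\Delta)$ satisfies $0<a<\infty$ and $v\ge e^{\Delta^2/2}\sup_S\|\Sigma_{a,S}\|$.*

*Conversely, in the linear case with Gaussian noise and $2a\mu>1$, the step $a/k$ satisfies (14) for every $v>\|\Sigma_a\|$.*

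*Proof.* Take $\varepsilon=z/\sqrt k$, and apply Theorem 2.2 to the ball of radius $z$. Every covariance $\Sigma$ occurring in the theorem then satisfies $\mathbb P(\|\mathcal N(\Sigma)\|>z)\le Ce^{-z^2/(2v)}$. Projecting on a unit vector and letting $z\to\infty$ gives $\|\Sigma\|\le v$. This also excludes $a\in\{0,\infty\}$.

The converse follows from Lemma 1.4 and the Gaussian concentration inequality
$$\mathbb P(\|G\|>\mathbb E\|G\|+z)\le\exp\big(-z^2/(2\|\operatorname{Cov}G\|)\big).\qquad∎$$

**Corollary 2.5.** *Consider the linear case under (H2), with $A$ self-adjoint and $\Lambda(A)\subset[\mu,L]$, where $0<\mu<L$. For every $Q$, the step $a_k=\frac{\mu+L}{2\mu L}\cdot\frac1k$ gives*
$$\limsup_k\frac{k\,\mathbb E\|X_k-x\|^2}{\operatorname{tr}(A^{-1}QA^{-1})}\le\frac{(\mu+L)^2}{4\mu L}.\tag{15}$$
*If $\mu$ and $L$ are eigenvalues, there is a covariance $Q$ for which no deterministic positive sequence makes the left side smaller than this Kantorovich constant.*

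*Proof.* Let $E$ be the spectral measure of $A$, and let $\pi$ be the probability measure proportional to $\lambda^{-2}\operatorname{tr}(QE(d\lambda))$. For $r=1/a<2\mu$,
$$\frac{\operatorname{tr}\Sigma_a}{\operatorname{tr}(A^{-1}QA^{-1})}=\int\frac{\pi(d\lambda)}{1-(1-r/\lambda)^2}.\tag{16}$$
At $r^*=2\mu L/(\mu+L)$ one has $|1-r^*/\lambda|\le(L-\mu)/(L+\mu)$ on $[\mu,L]$, with equality at both ends. Lemma 1.4 now gives (15).

Next, let $Q$ have eigenvalues $\mu^3$ and $L^3$ on unit eigenvectors of $A$ for $\mu$ and $L$, and vanish on their orthogonal complement. Then (E) holds, and $\pi\{\mu\}/\mu=\pi\{L\}/L$. The derivative of the convex function (16) therefore vanishes at $r^*$. So $a^*=1/r^*$, and Corollary 2.3 completes the proof. ∎

We turn to ill-posed problems. Let $A$ be self-adjoint and nonnegative, and put $g(t)=\operatorname{tr}Q_t$. Assume that, as $t\to\infty$,
$$\|e^{-tA}e_1\|^2\sim Bt^{-\gamma},\qquad g(t)\sim Gt^{-\beta},\qquad B,G>0,\quad0<\gamma<\beta,\quad\beta\ne1 .\tag{17}$$
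Put
$$\delta=\gamma+(1-\beta)_+,\qquad p=\frac\gamma{1+\delta},\qquad\theta=\frac\delta{1+\delta},$$
$$\Gamma=\begin{cases}G\int_0^1(1-v)^{-\beta}v^{-\delta}\,dv,&\beta<1,\\[2pt] \int_0^\infty g(s)\,ds,&\beta>1,\end{cases}\qquad \Psi(c)=\frac{B+c\,\Gamma}{(c(1+\delta))^{p}} .$$
The function $\Psi$ attains its minimum on $(0,\infty)$ at $c^*=pB/((1-p)\Gamma)$.

**Theorem 2.6.** *Consider the linear case under (H2), with $A$ self-adjoint and nonnegative, and assume (17). Every deterministic positive sequence satisfies*
$$\limsup_k\,k^p\,\mathbb E\|X_k-x\|^2\ge\Psi(c^*).$$
*Equality holds for $a_k=a/k^\theta$ with $a=(c^*)^{1-\theta}(1+\delta)^{-\theta}$.*

*Proof.* As noted after (3), we may assume (H1). Put
$$\alpha(t)=a_{N(t)},\qquad \ell(t)=\int_0^t\frac{ds}{\alpha(s)},\qquad\mathcal E(t)=Bt^{-\gamma}+\int_0^tg(t-s)\alpha(s)\,ds .$$

**An equivalent for the risk.** Fix $\varepsilon>0$. For $i\ge k_0(\varepsilon)$ and $\lambda\in\Lambda(A)$,
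$$e^{-(1+\varepsilon)a_i\lambda}\le1-a_i\lambda\le e^{-a_i\lambda}.$$
The earlier factors form a polynomial in $\lambda$ equal to $1$ at $0$. Spectral values bounded away from $0$ contribute exponentially small terms. Letting $\varepsilon\to0$, we obtain $\|\Phi_{0,n}e_1\|^2\sim Bt_n^{-\gamma}$.

In (3), the noise terms with $k<k_0$ have variance $O(t_n^{-\beta})=o(t_n^{-\gamma})$. For $k\ge k_0$, the variance lies between $a_k^2\,g((1+\varepsilon)(t_n-t_{k+1}))$ and $a_k^2\,g(t_n-t_{k+1})$. By (17) and the continuity and positivity of $g$, the ratio $g((1+\varepsilon)s)/g(s)$ tends to $1$ uniformly in $s$ as $\varepsilon\to0$. Also $e^{-2\|A\|v}\le g(s+v)/g(s)\le1$ for $v\ge0$. It follows that
$$\mathbb E\|e_n\|^2\sim\mathcal E(t_n),\qquad \sup_{t_{n-1}\le t\le t_n}\mathcal E(t)\sim\mathcal E(t_n).$$
Since $\ell(t_n)=n-1$,
$$\limsup_nn^p\,\mathbb E\|e_n\|^2=\limsup_{t\to\infty}\ell(t)^p\,\mathcal E(t).\tag{18}$$

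**The power step.** For the stated step, $\alpha(t)\sim c^*t^{-\delta}$ and $\ell(t)\sim t^{1+\delta}/(c^*(1+\delta))$. The integral in $\mathcal E$ is equivalent to $c^*\Gamma t^{-\gamma}$. For $\beta<1$, this follows from the substitution $s=tv$ and dominated convergence, since $\delta<1$. For $\beta>1$, the range $s>t/2$ gives the equivalent, and the remainder is $O(t^{-\beta}(1+t^{1-\gamma})\ln t)=o(t^{-\gamma})$. So (18) equals $\Psi(c^*)$.

**Bounds for an arbitrary step.** Suppose that $\ell(t)^p\mathcal E(t)\le R<\infty$ for large $t$. We must show that $R\ge\Psi(c^*)$. Put $z(t)=\ln(t^\delta\alpha(t))$. We claim that
$$\int_T^{2T}e^{|z(t)|}\,dt=O(T).\tag{19}$$
The term $Bt^{-\gamma}$ forces $\ell(t)=O(t^{1+\delta})$, which gives the bound for $e^{-z}$. For $e^z$ we need $I_T:=\int_T^{2T}\alpha=O(T^{1-\delta})$.

If $\beta<1$, use $\mathcal E(2T)\ge g(T)I_T$ and the Cauchy–Schwarz bound $\ell(2T)\ge T^2/I_T$. They give $I_T^{1-p}=O(T^{\beta-2p})$, and $\beta-2p=(1-p)(1-\delta)$.

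If $\beta>1$, then $\int_{t-1}^t\alpha\le\mathcal E(t)/g(1)\le C\ell(t)^{-p}$. By Cauchy–Schwarz, $\ell(t)-\ell(t-1)\ge\ell(t)^p/C$. By concavity, $\ell(t)^{1-p}-\ell(t-1)^{1-p}\ge(1-p)/C$. Hence $\ell(t)\ge c\,t^{1+\gamma}$ and $\int_{t-1}^t\alpha=O(t^{-\gamma})$. Here $\delta=\gamma$, so (19) is proved.

**Averaging over dilations.** By (19), the means $(\ln T)^{-1}\int_1^Tz(t)\,dt/t$ are bounded. Along a sequence $T\to\infty$ they converge to a limit, which we write $\ln c$.

Fix $\eta\in(0,\frac12)$ and a large $T_0$. By (19) again, the means of $z(vt)$ and of $z(t-s)$ over $[T_0,T]$, with respect to $dt/t$, have the same limit. The convergence is uniform in $v\in[\eta,1]$ and $s\in[0,1/\eta]$. Define
$$H(t)=\begin{cases}G\int_\eta^{1-\eta}(1-v)^{-\beta}v^{-\delta}e^{z(vt)}\,dv,&\beta<1,\\[2pt] \int_0^{1/\eta}g(s)\,e^{z(t-s)}\,ds,&\beta>1 .\end{cases}$$
Then $\mathcal E(t)\ge(1-o(1))\,t^{-\gamma}(B+H(t))$ and $\ell(t)\ge t^{1+\delta}\int_\eta^1v^\delta e^{-z(vt)}dv$. Since $p(1+\delta)=\gamma$,
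$$p\ln\int_\eta^1v^\delta e^{-z(vt)}\,dv+\ln\big(B+H(t)\big)\le\ln R+o(1).$$
By Hölder's inequality, the left side is convex in the functions $v\mapsto z(vt)$ and $s\mapsto z(t-s)$. Average with respect to $dt/t$, apply Jensen's inequality, and let $T\to\infty$ along the chosen sequence. The inequality then holds with $z$ replaced by the constant $\ln c$. Letting $\eta\to0$ gives $R\ge\Psi(c)\ge\Psi(c^*)$. ∎

## 3. Applications

**An equation of the second kind.** Take the kernel used in [13]:
$$x(s)-h\int_0^{\pi/2}\cos(s-t)\,x(t)\,dt=u(s),\qquad\mathbb H=L^2(0,\pi/2).$$
The integral operator has eigenvalues $\frac\pi4\pm\frac12$ and $0$. For $0<h<4/(\pi+2)$ the problem is regular, with extreme eigenvalues $\mu=1-h(\frac\pi4+\frac12)$ and $L=1$. Corollary 2.5 gives the step that is minimax over noise covariances among all deterministic positive sequences. The entries below are computed from (15).

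| $h$ | $\mu$ | minimax step | worst-case ratio to averaging |
|---|---|---|---|
| 1/4 | 0.679 | $1.237/k$ | 1.038 |
| 1/2 | 0.357 | $1.899/k$ | 1.289 |
| 3/4 | 0.036 | $14.41/k$ | 7.463 |

**An equation of the first kind.** Let $A$ have kernel $\min(s,t)-st$ on $L^2(0,1)$, so that its eigenvalues are $(\pi j)^{-2}$. Let the noise be a Brownian bridge, so that $Q=A$. Suppose that the squared coefficients of $e_1$ in the eigenbasis are equivalent to a positive multiple of $j^{-1-2\gamma}$, with $0<\gamma<\frac12$.

Comparing sums with integrals gives (17) with $\beta=\frac12$. Theorem 2.6 then gives the optimal exponent
$$\theta=\frac{2\gamma+1}{2\gamma+3}<\frac12 .$$
This optimal step violates the usual condition $\sum a_k^2<\infty$.

**Least squares.** Let the covariates $\phi$ have law $\mathcal N(A)$, with $A=\operatorname{diag}(\mu,L)$ and $0<\mu\le L$. Let the responses be $\langle\phi,x\rangle+\epsilon$, where $\epsilon$ is independent of $\phi$, centred, and of variance $\varsigma^2>0$. Stochastic gradient descent is (2) with
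$$Y(y,\omega)=(\langle\phi,y-x\rangle-\epsilon)\,\phi,\qquad Q=\varsigma^2A .$$

Assume (H1) and take $w(z)=\langle Az,z\rangle$. If the upper limit of the risk is finite, then $X_k\to x$ in probability and (H3) holds. Theorem 2.2 then forces $1/(2\mu)<a<\infty$ and gives
$$\limsup_k\frac{k\,\mathbb E\langle Ae_k,e_k\rangle}{2\varsigma^2}\ge\frac12\cdot\frac{(aL)^2}{2aL-1}\ge\frac L{8\mu}.$$
The denominator $2\varsigma^2$ is the constant reached by averaging. The condition number used in [6] is here $\kappa=(\mu+3L)/\mu\le4L/\mu$. The loss is therefore at least $\kappa/32$, which improves the order $\kappa/\log\kappa$ obtained there.

## 4. Conclusion

For regular linear problems whose slowest mode is excited, the preference for $a/k$ is now a theorem. Any sequence satisfying (H1) and attaining the rate $k^{-1/2}$ is matched or beaten by one harmonic step, simultaneously for all the losses of Corollary 2.3. The mean square optimum is unique in the sense of (12). For self-adjoint ill-posed problems satisfying (17), the same convexity leads to an optimal step $a/k^\theta$ with $\theta<1$.

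These results concern the upper limit of the risk along a single deterministic positive sequence. They make no claim about steps that depend on the data or on a known final time.
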